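\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\opL}{\mathfrak{L}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\minimize}{\operatornamewithlimits{minimize\ }}

\begin{document}

\title{The Tolerance of $\ell_1$ and Generalized Moreau Enhanced Declipping Models to Worst-Case Erasures on Random Supports}
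\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity-based declipping models, including the generalized Moreau enhanced (GME) model of [Yata Kume Yamada 2025], must fill in samples whose positions are selected by the signal itself. In this paper, we prove recovery guarantees that hold simultaneously for all such positions and all amplitudes, when only the support is random.

Take an orthonormal basis of $\R^n$ with entries $O(n^{-1/2})$, such as the DCT. Let the support contain each index independently with probability $\rho\in[1/n,0.49]$, and set $\lambda=\log n/\log(1/\rho)$. With high probability, $\ell_1$ minimization recovers every signal on this support after the erasure of any fraction $c/(\lambda\log 2\lambda)$ of the samples, where $c>0$ is a small constant. At sparsity $n^{1-\gamma}$ with fixed $\gamma>0$, this is a constant fraction. The order is optimal for the Walsh--Hadamard basis, even among decoders that know the support. For $\ell_1$ minimization with the DCT, it is optimal up to the factor $\log 2\lambda$.

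For sufficiently sparse random supports, the guarantee extends to every restricted isometry and to all erasure patterns that remove a correspondingly small part of the energy of each column. Under these conditions and Gaussian noise, the suitably tuned GME declipping model has an $\ell_1$ error bound of the order known for the Lasso without clipping.
\end{abstract}

\section{Introduction}
Declipping is the estimation of a target signal $x^\star\in\R^n$ from
\begin{equation}
\label{eq:obs}
y=\clip_\vartheta(Ax^\star+\varepsilon)\in\R^m,
\end{equation}
where $A\in\R^{m\times n}$ is known, $\varepsilon$ is noise, and $\clip_\vartheta$ projects each entry onto $[-\vartheta,\vartheta]$ with $\vartheta>0$. The usual prior is that $\alpha\coloneqq\opL x^\star$ is sparse. We assume that $\opL\in\R^{n\times n}$ is invertible and put $\Phi\coloneqq A\opL^{-1}$. In audio applications, $A$ is the identity and $\opL$ is a Fourier-type transform such as the discrete cosine transform (DCT); see \cite{zaviska} for a survey.

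The most basic model treats the clipped set $M\coloneqq\{i\mid |[y]_i|=\vartheta\}$ as erased (see Section~\ref{sec:notation} for notation).

\begin{problem}[$\ell_1$ model with erasures]
\label{prob:bp}
For $M\subset[m]$, $y\in\R^m$ and $\delta\ge0$, consider
\begin{equation}
\label{eq:bp}
\minimize_{a\in\R^n}\norm{a}_1\quad\text{subject to}\quad\norm{(\Phi a-y)_{M^c}}_2\le\delta .
\end{equation}
\end{problem}

For Gaussian noise, Yata, Kume and Yamada \cite[Section 5.2]{YKY} combined the likelihood of \cite{banerjee} with the \textit{generalized Moreau enhanced (GME)} regularizer \cite{selesnick,LiGME}
\begin{equation}
\label{eq:gme}
(\norm{\cdot}_1)_B(a)\coloneqq\norm{a}_1-\min_{v\in\R^n}\Big[\norm{v}_1+\frac12\norm{B(a-v)}_2^2\Big].
\end{equation}

\begin{problem}[GME model for simultaneous declipping and denoising]
\label{prob:gme}
In \eqref{eq:obs}, let $\varepsilon$ have independent $N(0,s^2)$ entries with $s>0$, and let $M$ be the clipped set. With a standard normal variable $Z$, define $f(u)\coloneqq\sum_{i=1}^m f_i([u]_i)$ by
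\[
f_i(t)\coloneqq\begin{cases}
([y]_i-t)^2/(2s^2),& i\notin M,\\
-\log\Prob_Z\big(\sign([y]_i)\,t+sZ\ge\vartheta\big),& i\in M.
\end{cases}
\]
Let $\Lambda$ be diagonal with entries $s^{-2}$ on $M^c$ and $0$ on $M$. For $\mu>0$, $\theta\in[0,1)$ and $\varpi\in(0,\infty]$, set $B\coloneqq\sqrt{\theta/\mu}\,\Lambda^{1/2}\Phi$ and
\[
\Delta\coloneqq\{u\in\R^m\mid(\forall i\in M)\ \sign([y]_i)[u]_i\ge\vartheta-\varpi\}.
\]
Then consider
\begin{equation}
\label{eq:model}
\minimize_{Ax\in\Delta} f(Ax)+\mu(\norm{\cdot}_1)_B(\opL x).
\end{equation}
\end{problem}

This $B$ satisfies the overall convexity condition of \cite{YKY}. The choice $\theta=0$ gives the conventional convex model. The experiments in \cite{YKY} use $A=\mathrm{Id}$, the DCT, randomly chosen sparse coefficients and $\theta=0.99$. That paper gives conditions for a minimizer to exist and an algorithm to compute one. Whether the minimizer is close to $x^\star$ is examined there numerically.

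The obstacle to a proof is that $M$ is a function of the signal and the noise. It contains the largest samples, and has been described as adversarial \cite{weinstein}. Guarantees for randomly placed samples therefore do not apply. A guarantee for all sets $M$ would apply, but the usual route through the restricted isometry property is closed. In the Walsh--Hadamard basis, for example, a suitable $k$-sparse signal lives on only $n/k$ samples when $k$ is a power of two. Thus erasing a constant fraction of the samples can annihilate signals of \emph{bounded} sparsity.

This leads to the following research questions:
\begin{enumerate}[(Q1)]
\item If only the support of $\alpha$ is random, how many worst-case erasures does the model \eqref{eq:bp} tolerate? Is a constant fraction possible?
\item Does the model \eqref{eq:model} estimate $x^\star$ accurately, for arbitrary amplitudes, when a constant fraction of the samples is clipped?
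\end{enumerate}

\begin{remark}[Related works on research questions]
\label{rem:related}
In (a), (b), (d) and (e), think of $\Phi$ as an orthonormal basis with entries $O(n^{-1/2})$ and of $\alpha$ as $k$-sparse.
\begin{enumerate}[(a)]
\item (Arbitrary support, arbitrary $M$). Uncertainty principles give recovery when $k|M|$ is at most a constant times $n$ \cite{donoho,studer}. The example above shows that this order is best possible.

\item ($M$ independent of the signal). Much larger $k$ and $|M|$ are allowed when the missing or corrupted positions are random, or are fixed before a random signal is drawn \cite{CRT,li,pope}. Recently, \cite{chen} reached sparsity proportional to $n$ on random supports, for rows sampled independently of the support. A clipped set does not have this independence.

\item (Gaussian-like $A$). Sparse recovery from clipped measurements is known for matrices with independent rows that are Gaussian or satisfy small-ball conditions \cite{laska,foucartneedham,abdalla}. This does not cover $A=\mathrm{Id}$ with a fixed transform.

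\item (Known random support, arbitrary $M$). By Bourgain's $\Lambda(p)$ theorem \cite{bourgain} and H\"older's inequality, a signal on a \emph{known} random support of size $n^{1-\gamma}$ is still determined after any small constant fraction of the samples is erased. Talagrand's theorem \cite{talagrand98} gives the fraction $c/(\log n\log\log n)$ for supports of small constant density. These results compare signals on the same support, whereas \eqref{eq:bp} must reject competitors on all supports. Bourgain's theorem is applied to signal recovery in \cite{iosevich} with the roles reversed: there the missing set is random and the support is arbitrary.

\item (Unknown random support, arbitrary $M$). The closest results known to us concern random sampling of the $L_1$ norm. Sampling of one subspace \cite{talagrand90} corresponds to one fixed $M$. Universal discretization of all sparse combinations of a bounded system \cite{dai}, read with the frequencies as sample points, corresponds to all $M$ of size at most $n/\log^{C}n$. We are not aware of an earlier result that reaches a constant fraction.
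\end{enumerate}
\end{remark}

Regarding (Q1), Theorem~\ref{thm:main} establishes a null space property on sufficiently sparse random supports. It holds simultaneously for all $M$ that remove a small part of the energy of each column of $\Phi$, and it requires the restricted isometry property only \emph{before} the erasure. For orthonormal bases with entries $O(n^{-1/2})$ and Bernoulli supports of density $\rho\in[1/n,0.49]$, the tolerated fraction of the samples is at least
\begin{equation}
\label{eq:lambda}
\frac{c}{\lambda\log2\lambda},\qquad\text{where}\quad\lambda\coloneqq\frac{\log n}{\log(1/\rho)}
\end{equation}
(Corollary~\ref{cor:flat}). This is a constant for $\rho=n^{-\gamma}$, and is of order $1/(\log n\log\log n)$ for constant $\rho$. Thus a linear program that does not know the support attains both known-support orders in Remark~\ref{rem:related}(d). Theorem~\ref{thm:lower} shows that the order \eqref{eq:lambda} cannot be improved over this class of bases.

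Regarding (Q2), under the conditions of Theorem~\ref{thm:main} on $\Phi$, the support and the clipped set, Theorem~\ref{thm:gme} bounds the $\ell_1$ error of the coefficients by $O(sk\sqrt{\log n})$. Here $k$ bounds the sparsity, $\mu$ is suitably chosen, and $\theta$ and the isometry constant are fixed.

Section~\ref{sec:prelim} introduces the notation and the assumptions. Section~\ref{sec:main} presents a deterministic covering result and the null space properties that follow from it. Section~\ref{sec:lower} treats optimality, and Section~\ref{sec:app} gives the applications to declipping. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
\label{sec:notation}
Throughout, $n\ge2$ and $[n]\coloneqq\{1,\dots,n\}$. The $i$-th entry of a vector $u$ is $[u]_i$, the $(i,j)$-th entry of $\Phi$ is $[\Phi]_{i,j}$, and $e_j$ is the $j$-th standard basis vector. For an index set $T$, its complement is $T^c$, and $u_T$ is $u$ with the entries outside $T$ set to zero. The set of vectors in $\R^n$ with at most $r$ nonzero entries is $\Sigma_r$; we allow $r\ge n$ and $r=\infty$. For $u\in\R^m$, we write $\rms(u)\coloneqq\norm{u}_2/\sqrt m$. Logarithms without a base are natural, and
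\[
\omega(\beta)\coloneqq\beta\log(e/\beta)\qquad(0<\beta<1).
\]
The symbol $\lambda$ always has the meaning in \eqref{eq:lambda}, so that $\rho^\lambda=1/n$.

\subsection{Restricted isometries and loss of an erasure pattern}
\begin{definition}
\label{def:ri}
Let $\Phi\in\R^{m\times n}$.
\begin{enumerate}[(a)]
\item For $r\ge1$ and $\kappa\ge1$, $\Phi$ is an \textit{$(r,\kappa)$-restricted isometry} if
\[
(\forall z\in\Sigma_r)\quad\kappa^{-1}\norm{z}_2\le\norm{\Phi z}_2\le\norm{z}_2 .
\]
In particular, its columns have norm at most $1$.
\item The \textit{loss} of $M\subset[m]$ is the largest energy that one column has on $M$:
\[
\loss(M)\coloneqq\max_{j\in[n]}\sum_{i\in M}[\Phi]_{i,j}^2 .
\]
\end{enumerate}
\end{definition}

\begin{example}
\label{ex:phi}
\quad
\begin{enumerate}[(a)]
\item Every orthogonal matrix is an $(\infty,1)$-restricted isometry.
\item If $|[\Phi]_{i,j}|\le K/\sqrt m$ for all $i,j$, then $\loss(M)\le K^2|M|/m$. We can take $K=\sqrt2$ for the DCT and $K=1$ for the Walsh--Hadamard basis. Rescaled random row subsets of these matrices have the same form of entry bound, and are restricted isometries when enough rows are kept \cite{rudelson,haviv}.
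\item For a blockwise DCT, $\loss(M)$ is at most twice the largest fraction of a block that lies in $M$.
\end{enumerate}
\end{example}

\subsection{Spread random supports}
Our main theorem needs only the following property of the support. The term comes from probabilistic combinatorics \cite{frankston}.

\begin{definition}
A random set $S\subset[n]$ is \textit{$\rho$-spread} if $\Prob(T\subset S)\le\rho^{|T|}$ for every $T\subset[n]$.
\end{definition}

\begin{example}
\label{ex:spread}
\quad
\begin{enumerate}[(a)]
\item (Uniform models). A \textit{Bernoulli$(\rho)$ support}, which contains each index independently with probability $\rho$, is $\rho$-spread. A uniformly random $k$-element set is $(k/n)$-spread.
\item (Nonuniform frequencies). Let $S=\{\xi_1,\dots,\xi_k\}$, where the $\xi_l$ are independent and $\sum_l\Prob(\xi_l=j)\le\rho$ for every $j$. A union bound over the injections $T\to[k]$ shows that $S$ is $\rho$-spread.
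\item (Clusters and harmonics). Let $S_0$ be $\rho$-spread and $S=\bigcup_{p\in S_0}H_p$. Suppose that the fixed sets $H_p\subset[n]$ have at most $b$ elements each, that every index lies in at most $b$ of them, and that $b\rho\le1$. Any $T$ has a subset of size at least $|T|/b^2$ in which no two elements share an $H_p$. Hence $S$ is $(b\rho)^{1/b^2}$-spread.
\end{enumerate}
\end{example}

\section{Null space property for all erasure patterns on random supports}
\label{sec:main}
Section~\ref{sec:nets} is deterministic. It shows that the vectors hidden by erasures of small loss admit short descriptions at every scale of sparsity. Section~\ref{sec:nsp} uses this to show that a random support carries only a small part of the $\ell_1$ norm of each of these vectors.

\subsection{Multiscale nets for vectors hidden by erasures}
\label{sec:nets}
For $\beta\in(0,1)$ and $u\in\R^m$, define
\[
\norm{u}_{(\beta)}\coloneqq\max_{\loss(M)\le2\beta}\norm{u_M}_2,
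\qquad
\tau_\beta(u)\coloneqq\min_{\loss(M)\le\beta}\norm{u_{M^c}}_2 .
\]
The first function is a seminorm. The second is positively homogeneous and $1$-Lipschitz, and it vanishes exactly when an erasure of loss at most $\beta$ hides $u$.

Let $M$ and $M'$ attain $\tau_\beta(u)$ and $\tau_\beta(u')$. Then $\loss(M\cup M')\le2\beta$. Splitting $u-u'$ into its parts on and off $M\cup M'$ gives
\begin{equation}
\label{eq:key}
\norm{u-u'}_2\le\norm{u-u'}_{(\beta)}+\tau_\beta(u)+\tau_\beta(u').
\end{equation}
So a hidden vector is identified in the Euclidean norm once it is identified in the weaker seminorm. The next lemma shows that approximation in this seminorm needs few terms.

\begin{lemma}
\label{lem:maurey}
Assume that the columns of $\Phi$ have norm at most $1$. Let $d\in\R^n$, let $t>0$ satisfy $t\ge\norm{d}_1$, and let $q$ be a positive integer. Then there are $v_1,\dots,v_q\in\{0,\pm e_1,\dots,\pm e_n\}$ such that $g\coloneqq\frac tq\sum_{l=1}^qv_l$ satisfies
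\[
\norm{\Phi(d-g)}_{(\beta)}\le4t\sqrt{\omega(\beta)/q}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:maurey}.
\end{proof}

\begin{proposition}[Multiscale nets]
\label{prop:nets}
Let $\beta\in(0,1)$, $\kappa\ge1$ and a positive integer $r_0$ satisfy
\begin{equation}
\label{eq:r0}
2^{10}\kappa^2\omega(\beta)\,r_0\le1 .
\end{equation}
Set $r_j\coloneqq4^jr_0$, let $J\ge0$ be an integer, and let $\Phi$ be a $(2r_J,\kappa)$-restricted isometry. Then there are sets $\net_j\subset\Sigma_{r_j}$ $(0\le j\le J)$ with the following properties.
\begin{enumerate}[\upshape(a)]
\item $\net_0=\{0\}$ and $|\net_j|\le n^{11\cdot4^j}$.
\item For every $h\in\R^n$ with
\begin{equation}
\label{eq:normal}
\kappa\big(\norm{h}_1+\sqrt{r_J}\,\tau_\beta(\Phi h)\big)\le1,
\end{equation}
there are $z_j\in\net_j$ $(0\le j\le J)$ such that
\begin{equation}
\label{eq:chain}
\sum_{j=0}^J\sqrt{r_j}\,\norm{h-z_j}_2\le34 .
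\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nets}.
\end{proof}

\begin{remark}[Idea of the construction and its sources]
\quad
\begin{enumerate}[(a)]
\item An element of $\net_j$ has up to $r_j$ nonzero entries, yet it is specified by about $r_j/r_0$ indices. We obtain $z_j$ from $z_{j-1}$ by adding a correction with $r_j/r_0$ terms from Lemma~\ref{lem:maurey}. The result is accurate only in $\norm{\cdot}_{(\beta)}$. We then pass to a nearby sparse vector that is almost hidden, and \eqref{eq:key} restores Euclidean accuracy. The errors contract from one scale to the next, so the bound \eqref{eq:chain} does not grow with the number of scales. This is why no additional power of $\log n$ is lost.
\item The sampling in Lemma~\ref{lem:maurey} is Maurey's empirical method \cite{pisier}. It was applied to Fourier matrices in \cite{rudelson}, and at several scales in \cite{haviv}. The correct-and-prune recursion resembles the analysis of greedy recovery algorithms \cite{needell}. Covering a large family by few small sets before taking a union bound is also the principle of the container method \cite{balogh,saxton}.
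\end{enumerate}
\end{remark}

\subsection{Null space property and recovery}
\label{sec:nsp}
The following is the robust null space property relative to $S$ (see \cite[Chapter 4]{foucart}), required for many erasure patterns at once.

\begin{definition}
\label{def:robust}
A set $S\subset[n]$ is \textit{$(\beta,D)$-robust} for $\Phi$ if
\begin{equation}
\label{eq:robust}
\norm{h_S}_1\le\frac14\norm{h}_1+D\norm{(\Phi h)_{M^c}}_2
\end{equation}
holds for every $h\in\R^n$ and every $M\subset[m]$ with $\loss(M)\le\beta$.
\end{definition}

\begin{theorem}[Random supports are robust]
\label{thm:main}
There are absolute constants $c_1,C_1>0$ with the following property. Let $k\ge1$, let $\Phi$ be a $(C_1\kappa^2k,\kappa)$-restricted isometry, and let $S\subset[n]$ be $\rho$-spread. Assume that $\beta\in(0,1)$,
\begin{equation}
\label{eq:cond}
\frac1n\le\rho\le\frac{c_1}{\kappa^4}
\qquad\text{and}\qquad
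\beta\log\frac e\beta\le\frac{c_1}{\kappa^4}\cdot\frac{\log(1/\rho)}{\log n}.
\end{equation}
Then $S$ is $(\beta,136\kappa\sqrt k)$-robust for $\Phi$ with probability at least $1-n^{-3}-\Prob(|S|>k)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Robustness is a property of $S$ alone. In the next corollary, the amplitudes, the erased set and the noise may therefore depend on $S$ and on each other in any way.

\begin{corollary}[Recovery by the model \eqref{eq:bp}]
\label{cor:bp}
Let $S$ be $(\beta,D)$-robust for $\Phi$. Let $\alpha\in\R^n$, $M$ and $y$ satisfy $\loss(M)\le\beta$ and $\norm{(\Phi\alpha-y)_{M^c}}_2\le\delta$. Then every minimizer $\bar a$ of \eqref{eq:bp} satisfies
\[
\norm{\bar a-\alpha}_1\le4\norm{\alpha_{S^c}}_1+8D\delta .
\]
In particular, $\alpha$ is the unique minimizer if $\supp\alpha\subset S$ and $\delta=0$.
\end{corollary}
\begin{proof}
For every $h\in\R^n$, the triangle inequality and \eqref{eq:robust} give
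\begin{equation}
\label{eq:growth}
\begin{split}
\norm{\alpha+h}_1-\norm{\alpha}_1
&\ge\norm{h}_1-2\norm{h_S}_1-2\norm{\alpha_{S^c}}_1\\
&\ge\frac12\norm{h}_1-2D\norm{(\Phi h)_{M^c}}_2-2\norm{\alpha_{S^c}}_1 .
\end{split}
\end{equation}
For $h=\bar a-\alpha$, the left side is at most $0$ and $\norm{(\Phi h)_{M^c}}_2\le2\delta$.
\end{proof}

For orthonormal columns and Bernoulli supports, the same nets give a two-sided estimate. It extends exact recovery to every density below $1/2$.

\begin{theorem}[Two-sided sampling of the $\ell_1$ norm]
\label{thm:dense}
There is an absolute constant $C_2$ with the following property. Let $\Phi^{\top}\Phi=\mathrm{Id}$, let $\beta,\rho\in(0,1)$, and let $S$ be a Bernoulli$(\rho)$ support. With probability at least $1-n^{-3}$, every $h\in\R^n$ with $\loss(\supp\Phi h)\le\beta$ satisfies
\begin{equation}
\label{eq:twosided}
\big|\norm{h_S}_1-\rho\norm{h}_1\big|\le C_2\sqrt{\omega(\beta)\log n}\,\norm{h}_1 .
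\end{equation}
Suppose in addition that $\rho+C_2\sqrt{\omega(\beta)\log n}<1/2$. Then, on the same event, every $\alpha$ supported in $S$ is the unique minimizer of \eqref{eq:bp} with $\delta=0$, whenever $\loss(M)\le\beta$ and $y_{M^c}=(\Phi\alpha)_{M^c}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

\begin{corollary}[Worst-case erasures in a bounded orthonormal basis]
\label{cor:flat}
There is an absolute constant $c_3>0$ with the following property. Let $\Phi\in\R^{n\times n}$ be orthogonal with $|[\Phi]_{i,j}|\le K/\sqrt n$, and let $S$ be a Bernoulli$(\rho)$ support with $1/n\le\rho\le0.49$. With probability at least $1-n^{-3}$, the following holds for every $\alpha$ supported in $S$ and every $M$ with
\begin{equation}
\label{eq:fraction}
\frac{|M|}{n}\le\frac{c_3}{K^2\lambda\log2\lambda}:
\end{equation}
if $y_{M^c}=(\Phi\alpha)_{M^c}$, then $\alpha$ is the unique minimizer of \eqref{eq:bp} with $\delta=0$.
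\end{corollary}
\begin{proof}
Set $\beta\coloneqq c_3/(\lambda\log2\lambda)$, so that $\loss(M)\le\beta$ by Example~\ref{ex:phi}(b). Since $\lambda\ge1$,
\[
\lambda\,\omega(\beta)\le c_3\Big(2+\frac{\log(e/c_3)}{\log2}\Big),
\]
and the right side tends to $0$ with $c_3$. If $\rho\le c_1$, apply Theorem~\ref{thm:main} with $\kappa=1$ and $k=n$, and then Corollary~\ref{cor:bp}. If $\rho>c_1$, then $\omega(\beta)\log n\le\lambda\,\omega(\beta)\log(1/c_1)$, and Theorem~\ref{thm:dense} applies for small $c_3$.
\end{proof}

For $\rho\le n^{-\gamma}$ with $\gamma\in(0,1]$, we have $\lambda\le1/\gamma$. The fraction in \eqref{eq:fraction} is then at least $c_3\gamma/(K^2\log(2/\gamma))$, independently of $n$.

\section{Optimality of the erasure tolerance}
\label{sec:lower}
For $\rho<n^{-1/2}$, the fraction \eqref{eq:fraction} is already of constant order. The following theorem treats the remaining densities.

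\begin{theorem}[Limits of the erasure tolerance]
\label{thm:lower}
Let $S$ be a Bernoulli$(\rho)$ support, where $\rho=\rho(n)\in[n^{-1/2},1/2]$. Each of the following holds with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}[\upshape(a)]
\item Let $n$ be a power of two and let $\Phi$ be the Walsh--Hadamard basis. There is a nonzero $\alpha$ supported in $S$ such that $\Phi\alpha$ has at most $4n/(\lambda\log_2 2\lambda)$ nonzero entries, all of the same modulus.
\item Let the columns of $\Phi$ be the orthonormal DCT-II basis. There are $\alpha$ supported in $S$ and $M$ with $|M|\le25n/\lambda$ such that $\alpha$ is not a minimizer of \eqref{eq:bp} with $y=\Phi\alpha$ and $\delta=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Consequences of Theorem~\ref{thm:lower}]
\quad
\begin{enumerate}[(a)]
\item In (a), erasing $\supp\Phi\alpha$ makes $\alpha$ indistinguishable from $0$, even if $S$ is known. Hence, in the Walsh--Hadamard basis and for $\rho\le0.49$, the model \eqref{eq:bp} is within an absolute constant factor of the best possible decoder. The factor $\log2\lambda$ in \eqref{eq:fraction} is needed in general. The proof counts subspaces by the second moment method, as in \cite{blasiok}.
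\item For the DCT, the tolerance of \eqref{eq:bp} lies between constant multiples of $1/(\lambda\log2\lambda)$ and $1/\lambda$. We do not know its exact order when $\lambda\to\infty$.
\item The density $1/2$ in Theorem~\ref{thm:dense} cannot be increased. In the Walsh--Hadamard basis, $h\coloneqq\Phi^\top e_1$ has entries of equal modulus. If $|S|>n/2$ and the first sample alone is erased, then $-h_{S^c}$ produces the same data as $h_S$ and has a smaller $\ell_1$ norm.
\end{enumerate}
\end{remark}

\section{Applications to declipping}
\label{sec:app}
\subsection{Exact declipping}
Since Corollary~\ref{cor:flat} covers every small set $M$, it covers the set selected by the signal.

\begin{corollary}[Sufficient clipping level]
\label{cor:clip}
On the event in Corollary~\ref{cor:flat}, let $\alpha$ be any vector supported in $S$. Let $y=\clip_\vartheta(\Phi\alpha)$ with
\begin{equation}
\label{eq:level}
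\vartheta\ge K\sqrt{\frac{\lambda\log2\lambda}{c_3}}\;\rms(\Phi\alpha).
\end{equation}
Then $\alpha$ is the unique minimizer of \eqref{eq:bp} with $\delta=0$ and the clipped set $M$.
\end{corollary}
\begin{proof}
We have $|M|\vartheta^2\le\norm{\Phi\alpha}_2^2$, so \eqref{eq:fraction} holds.
\end{proof}

The conclusion is unchanged if the inequalities implied by the clipped samples are added as constraints, because $\alpha$ satisfies them. For $\rho\le n^{-\gamma}$, a constant multiple of the root mean square is a sufficient clipping level, although the peak of the signal can be of order $\sqrt{|S|}$ times the root mean square.

The order of \eqref{eq:level} is optimal for the Walsh--Hadamard basis. Take $\alpha$ from Theorem~\ref{thm:lower}(a) and $\vartheta\coloneqq\norm{\Phi\alpha}_\infty$. Then $\Phi\alpha$ and $2\Phi\alpha$ have the same clipped observation, and $\vartheta$ is at least $\frac14\sqrt{\lambda\log_22\lambda}$ times the root mean square of each.

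\subsection{Simultaneous declipping and Gaussian denoising}
We return to the model \eqref{eq:model}. Its GME matrix is built from the unclipped samples, so it depends on the signal and the noise. Robustness of $S$ lets us handle this dependence: we apply \eqref{eq:robust} both to the estimation error and to the inner minimization in \eqref{eq:gme}.

\begin{theorem}[Estimation error of the GME declipping model]
\label{thm:gme}
In Problem~\ref{prob:gme}, assume that the columns of $\Phi$ have norm at most $1$ and that $S$ is $(\beta,D)$-robust for $\Phi$. Fix any $x^\star$ with $\supp(\opL x^\star)\subset S$, and let $\mu\ge8\sqrt{\log n}/s$. With probability at least $1-2/n-2me^{-\varpi^2/(2s^2)}$ over the noise, the following implication holds. If the clipped set satisfies $\loss(M)\le\beta$, then \eqref{eq:model} has a minimizer, and every minimizer $\bar x$ satisfies
\begin{equation}
\label{eq:error}
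\norm{\opL(\bar x-x^\star)}_1\le\frac{72\mu s^2D^2}{1-\theta},
\qquad
\norm{(A(\bar x-x^\star))_{M^c}}_2\le\frac{12\mu s^2D}{1-\theta}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gme}.
\end{proof}

We specialize the theorem to the observation model used in the experiments of \cite{YKY}.

\begin{corollary}[DCT-sparse signals]
\label{cor:dct}
There is an absolute constant $C_4$, and for every $\gamma\in(0,1)$ there are constants $C_\gamma$ and $n_\gamma$, with the following property. In Problem~\ref{prob:gme}, let $m=n\ge n_\gamma$, $A=\mathrm{Id}$, $\mu=8\sqrt{\log n}/s$ and $\varpi\ge2s\sqrt{\log n}$, and let $\opL$ be the orthonormal DCT. Let $1\le k\le n^{1-\gamma}$.

For all but a fraction $n^{-3}$ of the $k$-element sets $S\subset[n]$, the following holds for every $x^\star$ with $\supp(\opL x^\star)\subset S$ and every $\vartheta\ge C_\gamma(\rms(x^\star)+s)$. With probability at least $1-5/n$ over the noise, \eqref{eq:model} has a minimizer, and every minimizer $\bar x$ satisfies
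\[
\norm{\opL(\bar x-x^\star)}_1\le\frac{C_4\,s\,k\sqrt{\log n}}{1-\theta},
\qquad
\norm{(\bar x-x^\star)_{M^c}}_2\le\frac{C_4\,s\sqrt{k\log n}}{1-\theta}.
\]
\end{corollary}
\begin{proof}
A uniformly random $k$-element set is $n^{-\gamma}$-spread. Choose $n_\gamma$ with $n_\gamma^{-\gamma}\le c_1$ and $\beta$ with $\omega(\beta)\le c_1\gamma$. By Theorem~\ref{thm:main}, all but a fraction $n^{-3}$ of the sets are $(\beta,136\sqrt k)$-robust.

Set $C_\gamma\coloneqq\sqrt{8/\beta}$. By Fact~\ref{fact:prob}(c), $\rms(\varepsilon)\le2s$ except with probability $e^{-n/2}\le1/n$. In that case,
\[
\loss(M)\le\frac{2|M|}{n}\le\frac{2(\rms(x^\star)+2s)^2}{\vartheta^2}\le\beta .
\]
Now apply Theorem~\ref{thm:gme}.
\end{proof}

\begin{remark}[Scope of the error bounds]
For fixed $\theta$, these are the orders of the standard Lasso bounds without clipping \cite{bickel}. Three limitations should be noted. First, the error on the clipped samples is controlled only through the $\ell_1$ bound; we do not prove a Euclidean bound of order $s\sqrt{k\log n}$ there. Second, the bounds do not show that $\theta>0$ improves on $\theta=0$. Third, our constants are far from optimized (the proof gives $c_1=10^{-11}$), so the results do not certify experiments of the size used in \cite{YKY}.
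\end{remark}

\section{Conclusion}
We showed that a random support alone protects $\ell_1$ recovery against worst-case erasures. For bounded orthonormal bases and Bernoulli supports of density $\rho\in[1/n,0.49]$, a fraction of order $1/(\lambda\log2\lambda)$ of the samples can be erased, and this order is optimal over the class. It is a constant when the support has size $n^{1-\gamma}$. For sufficiently sparse spread supports, the guarantee extends to general restricted isometries, with erasures measured by their loss. Under the same conditions it gives error bounds, for arbitrary amplitudes, for the overall convex GME declipping model.

\appendix
\section{Additional facts}
\begin{fact}[Standard probabilistic inequalities; see, e.g., {\cite[Chapters 7 and 8]{foucart}}]
\label{fact:prob}
\quad
\begin{enumerate}[(a)]
\item (Hoeffding). Let $X_1,\dots,X_q$ be independent and centered, with $X_l$ taking values in an interval of length $b_l$. Then, for $t\ge0$,
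\[
\Prob\Big(\Big|\sum_lX_l\Big|>t\Big(\sum_lb_l^2\Big)^{1/2}\Big)\le2e^{-2t^2}.
\]
\item (Symmetrization). Let $v_1,\dots,v_q$ be independent integrable random vectors, let $p$ be a seminorm, and let $\xi_1,\dots,\xi_q$ be independent uniform signs, independent of the $v_l$. Then $\E\,p(\sum_l(v_l-\E v_l))\le2\,\E\,p(\sum_l\xi_lv_l)$.
\item (Gaussian tails). If $\E e^{tX}\le e^{t^2\sigma^2/2}$ for all $t\in\R$, then $\Prob(|X|>t\sigma)\le2e^{-t^2/2}$ for $t\ge0$. A standard Gaussian vector $G\in\R^n$ satisfies $\Prob(\norm{G}_2>2\sqrt n)\le e^{-n/2}$.
\end{enumerate}
\end{fact}

\section{Proof of Lemma~\ref{lem:maurey}}
\label{app:maurey}
Draw $v_1,\dots,v_q$ independently, with $v_l=\sign([d]_j)e_j$ with probability $|[d]_j|/t$ and $v_l=0$ with the remaining probability. Then $\E g=d$. By Fact~\ref{fact:prob}(b),
\begin{equation}
\label{eq:sym}
\E\norm{\Phi(d-g)}_{(\beta)}\le\frac{2t}{q}\,\E\norm{W}_{(\beta)},
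\qquad W\coloneqq\sum_{l=1}^q\xi_l\Phi v_l .
\end{equation}
Condition on $v_1,\dots,v_q$, and set $\nu_i\coloneqq\sum_l[\Phi v_l]_i^2$. Each $\Phi v_l$ is zero or a signed column of $\Phi$. Hence $\sum_{i=1}^m\nu_i\le q$, and $\sum_{i\in M}\nu_i\le2\beta q$ whenever $\loss(M)\le2\beta$.

Put $\zeta\coloneqq2\log(1/\beta)$ and $(x)_+\coloneqq\max\{x,0\}$. Summing $[W]_i^2\le\zeta\nu_i+([W]_i^2-\zeta\nu_i)_+$ over $M$ and maximizing over $M$ gives
\[
\norm{W}_{(\beta)}^2\le2\beta q\zeta+\sum_{i=1}^m\big([W]_i^2-\zeta\nu_i\big)_+ .
\]
If $\nu_i=0$, then $[W]_i=0$. Otherwise, Fact~\ref{fact:prob}(a) yields
\[
\E\big([W]_i^2-\zeta\nu_i\big)_+
\le\int_{\zeta\nu_i}^\infty2e^{-x/(2\nu_i)}\,\mathrm dx
=4\nu_ie^{-\zeta/2}=4\beta\nu_i .
\]
Thus $\E\norm{W}_{(\beta)}^2\le4\beta q\log(1/\beta)+4\beta q=4q\,\omega(\beta)$. By Jensen's inequality, the right side of \eqref{eq:sym} is at most $4t\sqrt{\omega(\beta)/q}$. Some realization of $v_1,\dots,v_q$ therefore satisfies the claim. \qed

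\section{Proof of Proposition~\ref{prop:nets}}
\label{app:nets}
Write $\tau\coloneqq\tau_\beta$ and $\omega\coloneqq\omega(\beta)$.

\medskip\noindent
\textbf{(Construction and proof of (a))}
For $1\le j\le J$ and $w\in\R^n$, fix a minimizer $P_j(w)$ of
\[
\Sigma_{r_j}\ni z\mapsto\norm{\Phi(z-w)}_{(\beta)}+\tau(\Phi z).
\]
By \eqref{eq:key} with $u'=0$, this continuous function is at least $\kappa^{-1}\norm{z}_2-\norm{\Phi w}_{(\beta)}$ on the closed set $\Sigma_{r_j}$. Hence a minimizer exists.

For any $z\in\Sigma_{r_j}$, the vector $P_j(w)-z$ is $2r_j$-sparse. The restricted isometry property, \eqref{eq:key}, the triangle inequality and the minimality of $P_j(w)$ give
\begin{equation}
\label{eq:decode}
\begin{split}
\norm{P_j(w)-z}_2
&\le\kappa\Big(\norm{\Phi(P_j(w)-z)}_{(\beta)}+\tau(\Phi P_j(w))+\tau(\Phi z)\Big)\\
&\le2\kappa\Big(\norm{\Phi(z-w)}_{(\beta)}+\tau(\Phi z)\Big).
\end{split}
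\end{equation}

Let $\mathcal T_j$ be the set of integer multiples of $4^{-j}$ in $(0,38]$, and set
\[
\mathcal G_j\coloneqq\Big\{\frac{t}{4^j}\sum_{l=1}^{4^j}v_l\ \Big|\ t\in\mathcal T_j,\ v_l\in\{0,\pm e_1,\dots,\pm e_n\}\Big\}.
\]
Define $\net_0\coloneqq\{0\}$ and $\net_j\coloneqq\{P_j(z+g)\mid z\in\net_{j-1},\ g\in\mathcal G_j\}$. Since $n\ge2$,
\[
|\mathcal G_j|\le38\cdot4^j(2n+1)^{4^j}\le\big(38(2n+1)\big)^{4^j}\le n^{8\cdot4^j}.
\]
Therefore $|\net_j|\le\prod_{i=1}^j|\mathcal G_i|\le n^{(32/3)4^j}\le n^{11\cdot4^j}$.

\medskip\noindent
\textbf{(Proof of (b))}
Fix $h$ satisfying \eqref{eq:normal}.

\smallskip\noindent
\textit{Step 1: Tails of $h$.}
Order the entries of $h$ by decreasing modulus. Let $h^*_p$ be the $p$-th modulus, with $h^*_p\coloneqq0$ for $p>n$. Let $h^{(j)}$ keep the first $r_j$ entries in this order, and put
\[
h^{(-1)}\coloneqq0,\qquad b_j\coloneqq h^{(j)}-h^{(j-1)},\qquad a_j\coloneqq\norm{b_j}_1 .
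\]
Then $\sum_ja_j\le\norm{h}_1\le1$ and $a_j\ge\frac34r_jh^*_{r_j}$. Hence, for $i\ge1$,
\begin{equation}
\label{eq:blocks}
\sqrt{r_i}\norm{b_i}_2\le r_ih^*_{r_{i-1}}\le\frac{16}{3}a_{i-1}.
\end{equation}
Split $h-h^{(J)}$, in the same order, into consecutive blocks of at most $r_J$ entries, all but the last being full. The Euclidean norm of each block is at most $r_J^{-1/2}$ times the $\ell_1$ norm of the preceding block, where $h^{(J)}$ precedes the first. So these Euclidean norms sum to at most $\norm{h}_1/\sqrt{r_J}$. Define
\[
\sigma_j\coloneqq\sum_{i=j+1}^J\norm{b_i}_2+\frac{\norm{h}_1}{\sqrt{r_J}}\qquad(0\le j\le J).
\]
All these blocks, and $b_1,\dots,b_J$, are $r_J$-sparse. Thus $\norm{h-h^{(j)}}_2\le\sigma_j$ and $\norm{\Phi(h-h^{(j)})}_2\le\sigma_j$. In particular,
\begin{equation}
\label{eq:tautail}
\tau(\Phi h^{(j)})\le\tau(\Phi h)+\sigma_j .
\end{equation}
From $\sum_{j<i}\sqrt{r_j}\le\sqrt{r_i}$, $\sum_{j\le J}\sqrt{r_j}\le2\sqrt{r_J}$ and \eqref{eq:blocks}, we get
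\begin{equation}
\label{eq:sigma}
\sum_{j=0}^J\sqrt{r_j}\,\sigma_j\le\sum_{i=1}^J\sqrt{r_i}\norm{b_i}_2+2\norm{h}_1\le8\norm{h}_1 .
\end{equation}
Set $\chi_j\coloneqq2\kappa\sqrt{r_j}\,(\tau(\Phi h)+\sigma_j)$. By \eqref{eq:sigma} and \eqref{eq:normal},
\begin{equation}
\label{eq:chi}
\sum_{j=0}^J\chi_j\le4\kappa\sqrt{r_J}\,\tau(\Phi h)+16\kappa\norm{h}_1\le16 .
\end{equation}

\smallskip\noindent
\textit{Step 2: A contracting recursion.}
We will choose $z_j\in\net_j$ so that $E_j\coloneqq\sqrt{r_j}\norm{z_j-h^{(j)}}_2$ satisfies
\begin{equation}
\label{eq:rec}
E_0\le\frac{a_0}4+\chi_0,\qquad
E_j\le\frac14\big(a_j+\sqrt2E_{j-1}+4^{-j}\big)+\chi_j\quad(j\ge1).
\end{equation}
If \eqref{eq:rec} holds up to an index $i$, then summing and using \eqref{eq:chi} gives
\begin{equation}
\label{eq:sumE}
\sum_{j=0}^iE_j\le\frac{\frac14(1+\frac13)+16}{1-\sqrt2/4}\le26 .
\end{equation}

Take $z_0\coloneqq0$. Every column of $\Phi$ has seminorm at most $\sqrt{2\beta}$, so $\norm{\Phi h^{(0)}}_{(\beta)}\le\sqrt{2\beta}\,a_0$. By \eqref{eq:key}, \eqref{eq:tautail}, \eqref{eq:r0} and $\beta\le\omega$,
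\[
E_0\le\kappa\sqrt{r_0}\Big(\sqrt{2\beta}\,a_0+\tau(\Phi h^{(0)})\Big)\le\frac{a_0}{4}+\chi_0 .
\]

Now let $1\le j\le J$, and suppose that $z_0,\dots,z_{j-1}$ satisfy \eqref{eq:rec}. Put
\[
d\coloneqq h^{(j)}-z_{j-1}=b_j+(h^{(j-1)}-z_{j-1}).
\]
The vector in parentheses is $2r_{j-1}$-sparse. Together with \eqref{eq:sumE}, this gives
\[
\norm{d}_1\le a_j+\sqrt2E_{j-1}\le1+26\sqrt2<38 .
\]
So there is $t\in\mathcal T_j$ with $\norm{d}_1\le t\le\norm{d}_1+4^{-j}$. Lemma~\ref{lem:maurey} with $q=4^j$ provides $g\in\mathcal G_j$ such that $\norm{\Phi(d-g)}_{(\beta)}\le4t\,2^{-j}\sqrt\omega$.

Set $z_j\coloneqq P_j(z_{j-1}+g)\in\net_j$. Apply \eqref{eq:decode} with $w=z_{j-1}+g$ and $z=h^{(j)}$, for which $z-w=d-g$. By \eqref{eq:tautail} and \eqref{eq:r0},
\[
E_j\le8\kappa\sqrt{\omega r_0}\;t+\chi_j\le\frac t4+\chi_j .
\]
This proves \eqref{eq:rec} for $j$.

\smallskip\noindent
\textit{Step 3: Conclusion.}
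By \eqref{eq:sumE} and \eqref{eq:sigma},
\[
\sum_{j=0}^J\sqrt{r_j}\norm{h-z_j}_2\le\sum_{j=0}^J\big(E_j+\sqrt{r_j}\,\sigma_j\big)\le26+8=34 . \tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We take $c_1\coloneqq10^{-11}$ and $C_1\coloneqq10^6$. Note that $\lambda\ge1$. Set
\[
\eta\coloneqq(272\kappa)^{-2},\qquad
r_0\coloneqq\big\lceil\min\{24\lambda,k\}/\eta\big\rceil,\qquad
r_j\coloneqq4^jr_0,
\]
and let $J\ge0$ be the least integer with $\eta r_J\ge k$. Then $r_J\le4k/\eta$, so $2r_J\le C_1\kappa^2k$. Also $r_0\le25\lambda/\eta$, so \eqref{eq:cond} gives
\[
2^{10}\kappa^2\omega(\beta)r_0\le2^{10}\cdot25\cdot272^2c_1\le1 .
\]
Thus Proposition~\ref{prop:nets} applies. Its sets $\net_j$ do not depend on $S$.

\smallskip\noindent
\textit{Step 1: $S$ meets the support of every net point sparsely.}
Let $1\le j\le J$. The existence of such a $j$ forces $k>24\lambda$, and hence $\eta r_j\ge24\lambda4^j$. Fix $z\in\net_j$ and put $p\coloneqq\lceil\eta r_j\rceil$. By \eqref{eq:cond}, $\rho\le(\eta/e)^2$. Since $S$ is $\rho$-spread,
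\[
\Prob(|S\cap\supp z|\ge p)\le\binom{r_j}{p}\rho^p\le\Big(\frac{e\rho}{\eta}\Big)^p\le\rho^{p/2}\le\rho^{12\lambda4^j}=n^{-12\cdot4^j}.
\]
Take a union bound over $z$ and $j$, using $\sum_{j\ge1}n^{-4^j}\le n^{-3}$. With probability at least $1-n^{-3}-\Prob(|S|>k)$,
\begin{equation}
\label{eq:event}
|S|\le\eta r_J\qquad\text{and}\qquad
|S\cap\supp z|\le\eta r_j\quad(1\le j\le J,\ z\in\net_j).
\end{equation}

\smallskip\noindent
\textit{Step 2: \eqref{eq:event} implies robustness.}
Let $h\ne0$ be scaled so that equality holds in \eqref{eq:normal}, and take $z_0,\dots,z_J$ from Proposition~\ref{prop:nets}(b). Since $z_0=0$, the set $S$ is covered by $S\setminus\supp z_J$ and the sets
\[
S_j\coloneqq(S\cap\supp z_j)\setminus\supp z_{j-1}\qquad(1\le j\le J).
\]
The vector $h$ agrees with $h-z_{j-1}$ on $S_j$, and with $h-z_J$ on $S\setminus\supp z_J$. By the Cauchy--Schwarz inequality, \eqref{eq:event} and \eqref{eq:chain},
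\[
\norm{h_S}_1\le\sum_{j=1}^J\sqrt{\eta r_j}\norm{h-z_{j-1}}_2+\sqrt{\eta r_J}\norm{h-z_J}_2\le68\sqrt\eta=\frac1{4\kappa}.
\]
By homogeneity, every $h\in\R^n$ satisfies
\[
\norm{h_S}_1\le\frac14\norm{h}_1+\frac{\sqrt{r_J}}4\,\tau_\beta(\Phi h).
\]
Finally, $\sqrt{r_J}/4\le\frac12\sqrt{k/\eta}=136\kappa\sqrt k$, and $\tau_\beta(\Phi h)\le\norm{(\Phi h)_{M^c}}_2$ whenever $\loss(M)\le\beta$. \qed

\section{Proof of Theorem~\ref{thm:dense}}
\label{app:dense}
Write $\omega\coloneqq\omega(\beta)$ and $X(z)\coloneqq\norm{z_S}_1-\rho\norm{z}_1$. The function $X$ is $1$-Lipschitz for the $\ell_1$ norm, and $X(0)=0$. If $\omega>2^{-10}$, then \eqref{eq:twosided} holds trivially for $C_2\ge40$. Otherwise, set $r_0\coloneqq\lfloor2^{-10}/\omega\rfloor\ge2^{-11}/\omega$, choose $J$ with $4^J\ge n$, and apply Proposition~\ref{prop:nets} with $\kappa=1$.

For fixed $z$ and $z'$, the difference $X(z)-X(z')$ is a sum of independent centered variables. The $i$-th one takes values in an interval of length at most $|[z-z']_i|$. By Fact~\ref{fact:prob}(a), the inequality
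\begin{equation}
\label{eq:incr}
|X(z)-X(z')|\le2^j\sqrt{8\log n}\,\norm{z-z'}_2
\end{equation}
fails with probability at most $2n^{-16\cdot4^j}$. There are at most $n^{14\cdot4^j}$ pairs $(z,z')\in\net_j\times\net_{j-1}$. Hence \eqref{eq:incr} holds for all these pairs and all $1\le j\le J$, except with probability at most $\sum_{j\ge1}2n^{-2\cdot4^j}\le n^{-3}$.

On this event, let $\norm{h}_1=1$ and $\loss(\supp\Phi h)\le\beta$. Then $\tau_\beta(\Phi h)=0$, so there are $z_j\in\net_j$ satisfying \eqref{eq:chain}. That inequality gives
\[
\sum_{j=1}^J2^j\norm{z_j-z_{j-1}}_2\le\frac{102}{\sqrt{r_0}},
\qquad
\norm{h-z_J}_1\le\sqrt n\norm{h-z_J}_2\le\frac{34}{\sqrt{r_0}}.
\]
Telescoping from $z_0=0$, we obtain
\[
|X(h)|\le\frac{102\sqrt{8\log n}+34}{\sqrt{r_0}}\le C_2\sqrt{\omega\log n}
\]
with an absolute constant $C_2$. This proves \eqref{eq:twosided}.

For the last assertion, let $\alpha+h$ be feasible with $h\ne0$. Then $\supp\Phi h\subset M$, so \eqref{eq:twosided} gives $\norm{h_S}_1<\frac12\norm{h}_1$. Hence $\norm{\alpha+h}_1-\norm{\alpha}_1\ge\norm{h}_1-2\norm{h_S}_1>0$. \qed

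\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
The assumption on $\rho$ means that $2\le\lambda\le\log_2n$.

\medskip\noindent
\textbf{(Proof of (a))}
Let $n=2^d$, and index rows and columns by $\mathbb F_2^d$, so that $[\Phi]_{u,v}=n^{-1/2}(-1)^{u\cdot v}$. The sequence $2^i/(i+1)$ $(i\ge0)$ is nondecreasing and starts at $1$. Let $j$ be the largest integer with $2^j/(j+1)\le\lambda/2$, and set $R\coloneqq2^j$. For large $d$, we have $j\le d$ and $R\le d(d+1)/2$. Maximality gives $2^{j+1}>\lambda(j+2)/2\ge\lambda$, and hence
\begin{equation}
\label{eq:R}
R>\frac{\lambda(j+2)}4\ge\frac{\lambda\log_22\lambda}4 .
\end{equation}

Let $Y$ be the number of $j$-dimensional affine subspaces contained in $S$. For independent uniformly random $j$-dimensional affine subspaces $V$ and $V'$,
\[
\frac{\E Y^2}{(\E Y)^2}=\E\,\rho^{-|V\cap V'|}.
\]
The affine group acts transitively on affinely independent $(i+1)$-tuples. So, for $0\le i\le j$, a given such tuple lies in $V'$ with probability
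\[
\frac Rn\prod_{l=0}^{i-1}\frac{R-2^l}{n-2^l}\le\Big(\frac Rn\Big)^{i+1}.
\]
There are at most $R^{i+1}$ such tuples in $V$. Thus $V\cap V'$ is nonempty of dimension $i$ with probability at most $(R^2/n)^{i+1}$. Moreover, $\rho^{-2^i}=n^{2^i/\lambda}\le n^{(i+1)/2}$ for $i\le j$. Therefore
\[
\frac{\E Y^2}{(\E Y)^2}\le1+\sum_{i=0}^j\Big(\frac{R^2}{\sqrt n}\Big)^{i+1}\longrightarrow1 .
\]
By Chebyshev's inequality, $\Prob(Y>0)\to1$.

Let $\alpha$ be the indicator vector of a $j$-dimensional affine subspace in $S$. Then $\Phi\alpha$ has modulus $R/\sqrt n$ on the annihilator of the direction of this subspace, and vanishes elsewhere. The annihilator has $n/R$ elements, so \eqref{eq:R} proves the claim.

\medskip\noindent
\textbf{(Proof of (b))}
If $\lambda<12$, we can erase all samples, and it suffices that $S$ is nonempty with probability tending to $1$. Assume $\lambda\ge12$ and set $R\coloneqq\lfloor\lambda/6\rfloor$. Then $R\ge2$, $R\ge\lambda/12$ and $2R+1\le\lambda/2$.

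Set $\varphi_i\coloneqq\pi(i-\frac12)/n$ and $\psi_p\coloneqq(\cos(p\varphi_i))_{i=1}^n$ for $p\in\mathbb Z$. Indexed by frequency, the columns of $\Phi$ are $\psi_0/\sqrt n$ and $\sqrt{2/n}\,\psi_p$ $(1\le p\le n-1)$. We have $\psi_{-p}=\psi_p$, $\psi_{p+2n}=-\psi_p$ and $\psi_n=0$. Hence $\norm{\Phi^\top\psi_p}_1\le\sqrt n$ for all $p\in\mathbb Z$.

The set $\{1,\dots,n-1\}$ contains $\lfloor(n-1)/(2R+1)\rfloor$ disjoint intervals of $2R+1$ frequencies. Each lies in $S$ with probability $\rho^{2R+1}\ge n^{-1/2}$, independently of the others. With probability tending to $1$, one of them, say $\{p-R,\dots,p+R\}$, lies in $S$.

On $[-\pi,\pi]$, let $w(\varphi)\coloneqq\max\{1-R|\varphi|/(2\pi),0\}=\sum_{l\in\mathbb Z}w_l\cos(l\varphi)$. Here $w_0=1/R$ and
\[
w_l=\frac{R\,(1-\cos(2\pi l/R))}{2\pi^2l^2}\qquad(l\ne0).
\]
Thus $w_l=w_{-l}\ge0$, $\sum_lw_l=w(0)=1$ and $\sum_{|l|>R}w_l\le2/\pi^2<1/4$. Define
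\[
\alpha\coloneqq\Phi^\top\sum_{|l|\le R}w_l\psi_{p+l},
\qquad
\alpha'\coloneqq-\Phi^\top\sum_{|l|>R}w_l\psi_{p+l}.
\]
Then $\supp\alpha\subset S$ and $\norm{\alpha}_1\ge\frac34\sqrt{n/2}>\frac14\sqrt n\ge\norm{\alpha'}_1$. Furthermore, $[\Phi(\alpha-\alpha')]_i=w(\varphi_i)\cos(p\varphi_i)$ vanishes outside $M\coloneqq\{i\mid\varphi_i<2\pi/R\}$, and $|M|\le2n/R+\frac12\le25n/\lambda$. So $\alpha'$ is feasible in \eqref{eq:bp} and has a smaller cost than $\alpha$. \qed

\section{Proof of Theorem~\ref{thm:gme}}
\label{app:gme}
Set $\alpha\coloneqq\opL x^\star$ and $q(h)\coloneqq\norm{(\Phi h)_{M^c}}_2$. With $\nu\coloneqq\theta/(\mu s^2)$, we have $\norm{Bh}_2^2=\nu q(h)^2$. In the variable $a=\opL x$, the cost function of \eqref{eq:model} is
\[
F(a)\coloneqq f(\Phi a)+\mu\norm{a}_1-\mu H(a),
\qquad
H(a)\coloneqq\min_{v\in\R^n}\Big[\norm{v}_1+\frac\nu2q(a-v)^2\Big].
\]

\smallskip\noindent
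\textit{Step 1: The noise event.}
For every $i$,
\[
f_i'([\Phi\alpha]_i)=-s^{-2}\,\E\big[[\varepsilon]_i\ \big|\ [y]_i\big].
\]
This is immediate for an unclipped sample. For a clipped sample, it follows from $\int_b^\infty tp(t)\,\mathrm dt=s^2p(b)$, where $p$ is the $N(0,s^2)$ density.

Hence the entries of $\nabla f(\Phi\alpha)$ are independent. By the conditional Jensen inequality, each has moment generating function at most $e^{t^2/(2s^2)}$. The columns of $\Phi$ have norm at most $1$, so the same bound holds for each entry of $\Phi^\top\nabla f(\Phi\alpha)$. By Fact~\ref{fact:prob}(c) and a union bound, with the stated probability,
\begin{equation}
\label{eq:noise}
\norm{\Phi^\top\nabla f(\Phi\alpha)}_\infty\le\frac{2\sqrt{\log n}}s\le\frac\mu4
\qquad\text{and}\qquad
\norm{\varepsilon}_\infty\le\varpi .
\end{equation}
The second inequality implies $Ax^\star\in\Delta$. From now on, assume \eqref{eq:noise} and $\loss(M)\le\beta$.

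\smallskip\noindent
\textit{Step 2: The inner minimization.}
Let $v$ attain $H(\alpha)$. Comparing it with the candidate $\alpha$ and applying \eqref{eq:growth} to $v-\alpha$, we get
\[
\frac\nu2q(\alpha-v)^2\le\norm{\alpha}_1-\norm{v}_1\le2D\,q(\alpha-v).
\]
Thus $\nu q(\alpha-v)\le4D$. Using $v$ as a candidate for $H(\alpha+h)$ gives, for every $h$,
\begin{equation}
\label{eq:H}
H(\alpha+h)\le\norm{v}_1+\frac\nu2\big(q(\alpha-v)+q(h)\big)^2
\le H(\alpha)+4Dq(h)+\frac\nu2q(h)^2 .
\end{equation}

\smallskip\noindent
\textit{Step 3: Growth of the cost function.}
For $i\in M$, $f_i$ is convex because the Gaussian distribution function is log-concave. For $i\notin M$, $f_i$ is quadratic with second derivative $s^{-2}$. By \eqref{eq:noise},
\[
f(\Phi(\alpha+h))-f(\Phi\alpha)\ge-\frac\mu4\norm{h}_1+\frac{q(h)^2}{2s^2}.
\]
Combining this with \eqref{eq:growth} and \eqref{eq:H} yields
\[
F(\alpha+h)-F(\alpha)\ge\frac\mu4\norm{h}_1+\frac{1-\theta}{2s^2}q(h)^2-6\mu Dq(h).
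\]
If $F(\alpha+h)\le F(\alpha)$, it follows that $q(h)\le12\mu s^2D/(1-\theta)$ and
\[
\frac\mu4\norm{h}_1\le\max_{t\ge0}\Big[6\mu Dt-\frac{1-\theta}{2s^2}t^2\Big]=\frac{18\mu^2s^2D^2}{1-\theta}.
\]
The feasible points with $F(a)\le F(\alpha)$ therefore form a nonempty compact set. Since $F$ is continuous, a minimizer exists, and every minimizer satisfies \eqref{eq:error}. \qed

\end{document}
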